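\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bg}{\bar\gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
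\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[State constraints in rough environments]{The Rough Maximum Principle with a State Constraint: Atomic Multipliers under Transversal Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Pontryagin maximum principle for pathwise relaxed control of rough differential equations to problems with a smooth running state constraint. When the noise is a fractional Brownian motion with $H>1/4$ acting transversally to the boundary, and the initial state is interior, we prove that almost surely the principle holds in normal form with a purely atomic multiplier, and that the contact set has box dimension zero. No convexity, controllability or constraint qualification is assumed. The contact set is finite for scalar noise, and in any dimension for generic running rewards.
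\end{abstract}

\maketitle

\section{Introduction}

This article concerns the model of control in a non Markovian environment studied by Ashkarian, Chakraborty, Honnappa and Tindel \cite{ACHT}. The environment is a rough path $\zeta$ over $\R^d$. A relaxed control is a path $\ga$ of probability measures on an action space $U$, and it steers a state in $\R^m$ through the equation
\begin{equation}\label{eq:rde}
x_t=x_0+\int_0^t\int_U b(s,x_s,a)\,\ga_s(da)\,ds+\int_0^t\sigma(x_s)\,d\zeta_s .
\end{equation}
For a given realization of $\zeta$ one maximizes
\begin{equation}\label{eq:J}
J(\zeta,\ga)=\int_0^TF(t,x_t,\ga_t)\,dt+G(x_T).
\end{equation}
The main result of \cite{ACHT}, Theorem 3.1 there, is a Pontryagin maximum principle for this problem. Here we require in addition that the state remain in a prescribed region:
\begin{equation}\label{eq:constraint}
g(x_t)\le0\qquad\text{for all }t\in[0,T].
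\end{equation}
The unconstrained problem is the case $g\equiv-1$.

\begin{remark}
As in \cite{ACHT,DFG}, the optimization is pathwise. When $\zeta$ is random, an optimal control may depend on the whole sample path. The optimal trajectory is then not adapted, and hitting estimates for diffusions do not apply to it.
\end{remark}

The maximum principle for rough equations goes back to Diehl, Friz and Gassiat \cite{DFG}, following the pathwise approach of Davis and Burstein \cite{DB}. Lew \cite{Lew} treats deterministic controls and Gaussian rough drivers. Horst and Zhang \cite{HZ} treat rough stochastic equations with affine rough coefficients, and Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} have recently obtained first and second order principles for nonlinear ones. To our knowledge, none of these works covers \eqref{eq:constraint}.

For ordinary differential equations, a constraint like \eqref{eq:constraint} weakens the maximum principle in two well known ways \cite{Vi}. First, the reward is weighted by a number $\lambda\ge0$ which may vanish. One excludes this by a constraint qualification, typically an inward pointing condition on the controlled drift \cite{FT}. Second, the adjoint equation contains an unknown measure $\mu$ on the set of contact times, and this measure can be arbitrary. Theorem~\ref{thm:det} gives a principle of this form for geometric rough paths of any H\"older regularity. Its proof is classical once the noise is removed by a flow transformation.

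Our main result, Theorem~\ref{thm:main}, says that noise improves the conclusion in both respects. Let $\zeta$ be a fractional Brownian motion with $H>1/4$ (any $H$ if $d=1$). Suppose that the coefficients are regular enough, that $g(x_0)<0$, and that $\sigma^{\top}\nabla g\ne0$ on $\{g=0\}$. Then almost surely every optimal pair satisfies the maximum principle with
\[
\lambda=1\qquad\text{and}\qquad \mu=\sum_i m_i\,\delta_{\tau_i},
\]
where the $\tau_i$ are isolated contact times and $\sum_im_i^q<\infty$ for every $q>0$. The contact set has box dimension zero, so there are no boundary arcs. It is finite when $d=1$, and for every $d$ after a generic linear perturbation of the running reward. Nothing is assumed about the directions in which the control can push.

Several ideas in the proof come from elsewhere. The closest antecedents for the structure of the contact set concern scalar Brownian motion. They are Groeneboom's description of its concave majorant \cite{Gr}, and the theorem of Abramson and Evans \cite{AE} that it meets its Lipschitz minorant on a discrete set. The dimension of planar Brownian cone points was found by Evans \cite{Ev}. To count contact times we use the link between persistence and the location of the maximum, as in Molchan \cite{Mo}, and we remove drifts by Cameron--Martin shifts, as in Aurzada and Dereich \cite{AD}. Our proof that $\lambda=1$ adapts Clarke's observation \cite{Cl} that a problem is calm for almost every level of its constraint. Here the level is fixed, and a shift of the noise takes its place.

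The principal new difficulty arises when $d\ge2$. The direction of $\sigma^\top\nabla g$ at a contact is then chosen by an anticipating control, and optimal controls need be neither unique nor stable. We prove that this direction is stable outside a set of times of small $\mu$-measure, and that two nearby contacts are unlikely where it is stable.

Some questions are left open.
\textbf{(i)} For $d\ge2$ and an arbitrary fixed reward, we do not know whether $\mu$ can always be taken with finitely many atoms.
\textbf{(ii)} We treat one smooth constraint, and neither corners nor terminal constraints.
\textbf{(iii)} We do not seek minimal regularity. In particular we ask more of $\sigma$ than \cite[Theorem 3.1]{ACHT} does; see Remark~\ref{rem:source}.

Section~\ref{sec:setting} describes the setting. In Section~\ref{sec:pmp} we state the two theorems and construct the multipliers. Section~\ref{sec:contact} studies the contact set and completes the proof of the main theorem. Section~\ref{sec:gibbs} applies it to rewards with an entropy term.

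\section{The constrained rough setting}\label{sec:setting}

This section collects our hypotheses, some pathwise estimates, and the Gaussian facts used later.

\begin{notation}
We write $r^+=\max(r,0)$ and $\|\dot h\|_1=\int_0^T|\dot h_t|\,dt$. The symbols $D$ and $\nabla$ denote derivatives in the space variable, and $(e_j)$ is the canonical basis. Positive constants $c,C$ may change from one occurrence to the next. We set
\[
n(x)=\sigma(x)^\top\nabla g(x)\in\R^d,\qquad \nu(x)=n(x)/|n(x)|\quad\text{when }n(x)\neq0 .
\]
\end{notation}

\subsection{Equations with relaxed controls}

We begin with the assumptions on the signal and on the data.

\begin{hypothesis}\label{hyp:zeta}
The signal $\zeta$ is a geometric $\al$-H\"older rough path over $\R^d$, with $\al\in(0,1)$. We denote by $\|\zeta\|_\al$ its homogeneous norm, which dominates the H\"older norm of the first level. We set $N=\lfloor1/\al\rfloor$ and $\beta=\min(2\al,1)$.
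\end{hypothesis}

\begin{hypothesis}\label{hyp:coeff}
The space $U$ is Polish and $\cK$ is a Borel subset of $\cP(U)$. Moreover:
\begin{enumerate}
\item $\sigma\in C_b^{N+2}(\R^m;\R^{m\times d})$, $G\in C^1(\R^m)$ and $g\in C^2(\R^m)$.
\item $b:[0,T]\times\R^m\times U\to\R^m$ is Borel, bounded and $C^1$ in $x$. Its derivative $Db$ is bounded and uniformly continuous in $x$, uniformly in $(t,a)$.
\item $F:[0,T]\times\R^m\times\cK\to\R$ is Borel and $C^1$ in $x$. For $x$ in a bounded set, and uniformly in the other variables, $F$ is bounded above and $\nabla F$ is bounded and uniformly continuous in $x$.
\item The set $\cA$ of Borel maps $\ga:[0,T]\to\cK$ with $\int_0^T|F(t,0,\ga_t)|\,dt<\infty$ is not empty.
\end{enumerate}
\end{hypothesis}

Elements of $\cA$ are called controls, and we write $B(t,x,\pi)=\int_Ub(t,x,a)\pi(da)$. Time dependent $\sigma$ and $g$, with the above regularity jointly in $(t,x)$, are covered by adjoining time to the state. We use the following facts on rough flows \cite[Chapters 10 and 11]{FV}.

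\begin{proposition}\label{prop:flow}
Assume Hypotheses \ref{hyp:zeta} and \ref{hyp:coeff}, and let $\|\zeta\|_\al\le R$. The equation $d\phi_t=\sigma(\phi_t)d\zeta_t$, $\phi_0(y)=y$, defines $C^2$ diffeomorphisms $\phi_t$ of $\R^m$. The maps $D\phi$, $(D\phi)^{-1}$ and $D^2\phi$ are continuous in $(t,y)$ and bounded by a constant $C_R$. The first two are $\al$-H\"older in $t$ with constant $C_R$, and
\[
|\phi_t(y)-\phi_s(y)-\sigma(\phi_s(y))(\zeta_t-\zeta_s)|\le C_R|t-s|^\beta .
\]
Finally, $\phi$ and $D\phi$ depend continuously on $\zeta$, locally uniformly in $(t,y)$.
\end{proposition}

As in \cite{DFG}, equation \eqref{eq:rde} is solved by flow decomposition. Put
\[
f(t,y,\pi)=D\phi_t(y)^{-1}B(t,\phi_t(y),\pi),\qquad \Sigma(t,y)=D\phi_t(y)^{-1}\sigma(\phi_t(y)).
\]
Both maps are bounded, and are $C^1$ and Lipschitz in $y$. For $\ga\in\cA$ and a smooth $h:[0,T]\to\R^d$, define
\begin{equation}\label{eq:ode}
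x_t^{\zeta+h,\ga}=\phi_t(y_t),\qquad\text{where}\qquad \dot y_t=f(t,y_t,\ga_t)+\Sigma(t,y_t)\dot h_t,\quad y_0=x_0 .
\end{equation}
For $h=0$ this is the solution of \eqref{eq:rde}. In general it is the solution driven by the translate of $\zeta$ by $h$, which we denote by $\zeta+h$. Indeed, this is the chain rule when $\zeta$ is smooth. The identity passes to the limit by Proposition~\ref{prop:flow} and the continuity of translation \cite[Chapter 9]{FV}.

\begin{definition}
Let $\Gamma(\zeta,\ga)=\max_{t\le T}g(x_t^{\zeta,\ga})$. A control and its trajectory are feasible if $\Gamma(\zeta,\ga)\le0$. They form an optimal pair if the control maximizes $J(\zeta,\cdot)$ among feasible controls. The contact set of a feasible trajectory $x$ is $Z(x)=\{t\in[0,T]:g(x_t)=0\}$.
\end{definition}

The next estimates are uniform in the control. The last one says that a bump added to the signal has, to leading order, no effect outside its support.

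\begin{lemma}\label{lem:est}
Let $\|\zeta\|_\al\le R$, $\ga\in\cA$, $x=x^{\zeta,\ga}$ and $x^h=x^{\zeta+h,\ga}$, where $\|\dot h\|_1\le1$. The following hold, with $C$ depending only on $R$, $\al$ and the data.
\begin{enumerate}
\item[(i)] We have $|x_t|\le C$, $|x_t-x_s|\le C|t-s|^\al$ and $J(\zeta,\ga)\le C$. For all $s,t\in[0,T]$,
\[
|g(x_t)-g(x_s)-n(x_s)\cdot(\zeta_t-\zeta_s)|\le C|t-s|^\beta .
\]
\item[(ii)] $\|x^h-x\|_\infty+|J(\zeta+h,\ga)-J(\zeta,\ga)|\le C\|\dot h\|_1$.
\item[(iii)] If $h$ is supported in $(a,a+r)\subset[0,T]$, then for all $t$,
\[
|g(x^h_t)-g(x_t)-n(x_a)\cdot h_t|+|J(\zeta+h,\ga)-J(\zeta,\ga)|\le C(r^\al+\|\dot h\|_1)\|\dot h\|_1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ and $y^h$ be the corresponding solutions of \eqref{eq:ode}. The path $y$ is Lipschitz, so (i) follows from Proposition~\ref{prop:flow} and Taylor's formula. Gronwall's lemma gives $\|y^h-y\|_\infty\le C\|\dot h\|_1$, hence (ii).

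For (iii), put $E=(r^\al+\|\dot h\|_1)\|\dot h\|_1$. On the support of $h$ we have $|\Sigma(u,y^h_u)-\Sigma(a,y_a)|\le C(r^\al+\|\dot h\|_1)$. Also $\int_0^T|h_u|du\le r\|\dot h\|_1\le CE$. Therefore $z_t=y^h_t-y_t-\Sigma(a,y_a)h_t$ satisfies $|z_t|\le C\int_0^t|z_u|du+CE$, and $|z_t|\le CE$. Applying $\phi_t$ gives
\[
x^h_t-x_t=\sigma(x_a)h_t+O(E).
\]
This yields the bound on $g$. It also yields the bound on $J$, because $h_T=0$ and $\int_0^T|h_u|du\le CE$.
\end{proof}

In order to keep all events Borel, we shall take suprema over a countable set of controls.

\begin{lemma}\label{lem:dense}
There is a countable set $\cD\subset\cA$ with the following property. For each $\ga\in\cA$ there are $\ga^k\in\cD$ such that, for every $\zeta$, $x^{\zeta,\ga^k}\to x^{\zeta,\ga}$ uniformly and $J(\zeta,\ga^k)\to J(\zeta,\ga)$.
\end{lemma}

\begin{proof}
Associate with $\ga$ the map $t\mapsto(B(t,\cdot,\ga_t),F(t,\cdot,\ga_t))$. It defines an element of $\prod_{l\ge1}L^1([0,T];C(\{|x|\le l\};\R^{m+1}))$. This space is separable and metrizable, so the image of $\cA$ has a countable dense subset. By Gronwall's lemma in \eqref{eq:ode}, convergence in this space implies the two stated convergences.
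\end{proof}

\subsection{Fractional environments}

Let $\Omega$ be the space of continuous paths $\om:\R\to\R^d$ with $\om_0=0$. Let $\bP$ be the law of a two-sided fractional Brownian motion with independent components and Hurst index $H$. The assumptions of our main theorem are the following.

\begin{hypothesis}\label{hyp:fbm}
Either $H\in(1/4,1)$, or $d=1$ and $H\in(0,1)$. Hypothesis~\ref{hyp:coeff} holds with $N=\lfloor1/H\rfloor$ and deterministic data. Furthermore,
\begin{equation}\label{eq:transv}
g(x_0)<0,\qquad\text{and}\qquad n(x)\ne0\ \text{ whenever }g(x)=0 .
\end{equation}
\end{hypothesis}

Let $\Omega_0$ be the Borel set of paths whose dyadic piecewise linear interpolations on $[0,T]$ converge as $\al$-H\"older rough paths, for all $\al<H$ close to $H$. Then $\bP(\Omega_0)=1$; see \cite{CQ} and \cite[Chapter 15]{FV}. (For $d=1$ the iterated integrals are functions of the increments, and H\"older continuity suffices.) For $\om\in\Omega_0$ the limit is our signal, and we still call it $\om$.

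Let $\cS=\{h\in C_c^\infty(\R;\R^d):h_0=0\}$. The interpolations of $h\in\cS$ converge in Lipschitz norm. By continuity of translation, $\Omega_0+\cS=\Omega_0$, and the lift of $\om+h$ is the translate appearing in \eqref{eq:ode}.

The space $\cS$ is contained in the Cameron--Martin space, with norm given by $\|h\|^2=c_H\int|\hat h(\xi)|^2|\xi|^{2H+1}d\xi$. Fix a smooth $\psi:\R\to[0,1]$, supported in $(1,10)$ and equal to $1$ on $[2,9]$. For $a\ge0$, $r>0$ and a unit vector $e$, we set
\begin{equation}\label{eq:bump}
\psi_{a,r}(t)=\psi\big((t-a)/r\big),\qquad\text{so that}\qquad\|\psi_{a,r}e\|=Cr^{-H}.
\end{equation}
Most of our probabilistic estimates reduce to estimates on lines, by the next lemma.

\begin{lemma}\label{lem:slice}
Let $h\in\cS$ be nonzero, and let $A$ be a Borel set invariant under the shifts $\om\mapsto\om+sh$, $s\in\R$. For every Borel function $Y\ge0$,
\[
\bE[\mathbf 1_AY]\le\|h\|\,\bP(A)\,\sup_{\om}\int_\R Y(\om+sh)\,ds .
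\]
\end{lemma}

\begin{proof}
Write $\om=\om^\perp+\xi h$, where $\xi$ is a centered Gaussian variable of variance $\|h\|^{-2}$ independent of $\om^\perp$. The density of $\xi$ is bounded by $\|h\|$, and $A$ depends only on $\om^\perp$. Integrate first in $\xi$.
\end{proof}

\section{Pontryagin Maximum Principle: State Constrained Setting}\label{sec:pmp}

In this section we state our results and construct the multipliers. Their fine structure is the subject of Section~\ref{sec:contact}.

\subsection{The theorems and the plan of proof}

Let $(\bx,\bg)$ be a feasible pair, with $\bx_t=\phi_t(\by_t)$. Let $Q$ solve $\dot Q_t=Df(t,\by_t,\bg_t)Q_t$, $Q_0=I$. Then $M_t=D\phi_t(\by_t)Q_t$ is the Jacobian of \eqref{eq:rde} with respect to the initial state. Given $\lambda\ge0$ and a finite positive measure $\mu$, consider the backward equation
\begin{equation}\label{eq:adj}
\begin{cases}
-dp_t=\big[DB(t,\bx_t,\bg_t)^\top p_t+\lambda\nabla F(t,\bx_t,\bg_t)\big]dt+\sum_{i}D\sigma_i(\bx_t)^\top p_t\,d\zeta^i_t-\nabla g(\bx_t)\,\mu(dt),\\
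p_T=\lambda\nabla G(\bx_T),
\end{cases}
\end{equation}
where the $\sigma_i$ are the columns of $\sigma$. We understand it through variation of constants:
\begin{equation}\label{eq:p}
M_t^\top p_t=\lambda M_T^\top\nabla G(\bx_T)+\lambda\int_t^TM_s^\top\nabla F(s,\bx_s,\bg_s)\,ds-\int_{(t,T]}M_s^\top\nabla g(\bx_s)\,\mu(ds).
\end{equation}

\begin{definition}
The pair $(\lambda,\mu)\neq(0,0)$ is a multiplier for $(\bx,\bg)$ if $\mu$ is carried by $Z(\bx)$ and, for almost every $t\in[0,T]$,
\begin{equation}\label{eq:max}
p_t\cdot B(t,\bx_t,\bg_t)+\lambda F(t,\bx_t,\bg_t)=\sup_{\pi\in\cK}\big\{p_t\cdot B(t,\bx_t,\pi)+\lambda F(t,\bx_t,\pi)\big\}.
\end{equation}
\end{definition}

Our first statement holds for every signal.

\begin{theorem}\label{thm:det}
Under Hypotheses \ref{hyp:zeta} and \ref{hyp:coeff}, every optimal pair admits a multiplier.
\end{theorem}

The main result of the paper is the following.

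\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp:fbm}. Then assertions (1)--(3) hold for $\bP$-almost every $\om$.
\begin{enumerate}
\item The contact set of every feasible trajectory is a compact subset of $(0,T)$ of upper box dimension zero.
\item Every optimal pair $(\bx,\bg)$ admits a multiplier with
\[
\lambda=1,\qquad\mu=\sum_im_i\,\delta_{\tau_i}.
\]
The sum is at most countable, each $\tau_i$ is an isolated point of $Z(\bx)$, and $\sum_im_i^q<\infty$ for every $q>0$.
\item If $\nu$ takes finitely many values on $\{g=0\}$, then the contact set of every feasible trajectory is finite. This applies when $d=1$, and when $\sigma$ is constant and $g$ is affine.
\end{enumerate}
Moreover, with no restriction on $\nu$:
\begin{enumerate}
\item[(4)] For Wiener almost every $w\in C([0,T];\R^m)$, the problem with running reward $F(t,x,\pi)+w_t\cdot x$ has the following property. For $\bP$-almost every $\om$, the contact set of every optimal trajectory is finite.
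\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:source}
For $g\equiv-1$ we have $\mu=0$, and Theorem~\ref{thm:det} gives the maximum condition of \cite[Theorem 3.1]{ACHT}, for almost every $t$ and over $\cK$. It does so for every $\al\in(0,1)$ instead of $\al>1/3$, and without continuity of $F$ in the control. On the other hand, for $\al\in(1/3,1/2]$ we use $\sigma\in C_b^4$, whereas \cite{ACHT} assumes three derivatives in space and one in time.

Our optimal pairs are optimal among measurable controls. In \cite{ACHT} the optimal pair is taken from a class of controls with a fixed H\"older modulus in Wasserstein distance. Spike variations leave that class, and optimality within it does not imply \eqref{eq:max}. For instance, take $b=\sigma=G=0$, $U=[-1,1]$, $\cK=\cP(U)$ and $F=(t-T/2)\int a\,\pi(da)$. Then \eqref{eq:max} forces $\bg_t=\delta_{\operatorname{sign}(t-T/2)}$ almost everywhere, which no continuous control satisfies.
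\end{remark}

\begin{remark}
Transversality cannot be dropped. Take $m=1$, $x_0=0$, $\sigma=G=0$, $U=[-1,1]$, $\cK=\cP(U)$, $b=a$ and $g(t,x)=x-((T/2-t)^+)^3$. Given any probability measure $\mu_0$ on $[T/2,T]$, let $F=\int(\mu_0((t,T])\,a-a^2/2)\pi(da)$. Feasible controls satisfy $J\le\int x_t\,\mu_0(dt)\le0$, so $(\bx,\bg)=(0,\delta_0)$ is optimal. With $\lambda=1$ we have $p_t=-\mu((t,T])$, and \eqref{eq:max} forces $\mu=\mu_0$.

Under Hypothesis~\ref{hyp:fbm}, atoms do occur. Keep $m$, $x_0$, $U$, $\cK$ and $b$, and take $d=1$, $\sigma=1$, $F=0$, $G(x)=x$ and $g(x)=x-1$. The event $\max_t\om_t<1<\max_t(t+\om_t)$ has positive probability. On it the control $\delta_0$ is feasible, so an optimal pair exists by compactness. We cannot have $\mu=0$, since \eqref{eq:max} would then select the infeasible control $\delta_1$.
\end{remark}

The proof is organized around the penalized problem
\begin{equation}\label{eq:pen}
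\Phi_L(\om,\ga)=J(\om,\ga)-L\,\Gamma(\om,\ga)^+,\qquad V_L(\om)=\sup_{\ga\in\cA}\Phi_L(\om,\ga),\qquad L\in\mathbb N .
\end{equation}
By Lemma~\ref{lem:dense} the supremum may be taken over $\cD$, so $V_L$ is Borel on $\Omega_0$. By Lemma~\ref{lem:est} it is finite, and locally Lipschitz along finite dimensional subspaces of $\cS$. We first show that the penalization is almost surely exact. We then read the mass of $\mu$ in a short window from the derivative of $V_L$ along a bump. In Section~\ref{sec:contact} this derivative is estimated on the windows which contain two nearby contacts.

\subsection{Differentiating along diffuse variations}

Fix a feasible pair $(\bx,\bg)$. For $\ga\in\cA$ put $\Delta^\ga B_u=B(u,\bx_u,\ga_u)-B(u,\bx_u,\bg_u)$, and define $\Delta^\ga F_u$ likewise. For a smooth $h$, set
\begin{gather*}
X_t^{\ga,h}=M_t\int_0^tM_u^{-1}\big(\Delta^\ga B_u+\sigma(\bx_u)\dot h_u\big)du,\qquad Y^{\ga,h}_t=\nabla g(\bx_t)\cdot X^{\ga,h}_t,\\
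j(\ga,h)=\nabla G(\bx_T)\cdot X_T^{\ga,h}+\int_0^T\big(\nabla F(t,\bx_t,\bg_t)\cdot X_t^{\ga,h}+\Delta^\ga F_t\big)dt .
\end{gather*}
Convex combinations of these variations are realized by spreading many spikes over $[0,T]$. This device is classical; see \cite{LY}.

\begin{lemma}\label{lem:var}
Let $\ga^1,\dots,\ga^k\in\cA$, and let $c_1,\dots,c_k\ge0$ have sum $1$. There are controls $\ga^{(s)}$ such that, as $s\downarrow0$ and uniformly in $t$,
\begin{align*}
x_t^{\zeta+sh,\ga^{(s)}}&=\bx_t+s\sum_ic_iX_t^{\ga^i,h}+o(s),\\
J(\zeta+sh,\ga^{(s)})&=J(\zeta,\bg)+s\sum_ic_i\,j(\ga^i,h)+o(s).
\end{align*}
If all the $\ga^i$ equal $\bg$, then $\ga^{(s)}=\bg$.
\end{lemma}

\begin{proof}
Let $\Delta_i(u)=(f(u,\by_u,\ga^i_u)-f(u,\by_u,\bg_u),\Delta^{\ga^i}F_u)$, which is integrable. Cut $[0,T]$ into finitely many intervals on each of which $\sum_i\int|\Delta_i|\le s^2$. By Lyapunov's convexity theorem, each interval contains disjoint Borel sets carrying the fractions $sc_1,\dots,sc_k$ of the vector measure $(1,\Delta_1,\dots,\Delta_k)\,du$. Taking unions, we get disjoint sets $E_i$ of total length $sT$ with
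\begin{equation}\label{eq:lyap}
\sup_t\Big|\int_0^t(\mathbf 1_{E_i}-sc_i)\Delta_i\,du\Big|\le s^2 .
\end{equation}
Let $\ga^{(s)}$ equal $\ga^i$ on $E_i$ and $\bg$ elsewhere. Let $y^s$ solve \eqref{eq:ode} with $(sh,\ga^{(s)})$. Gronwall's lemma gives $\|y^s-\by\|_\infty=O(s)$. On compact sets, $Df$ is continuous in $y$ uniformly in the other variables. Hence
\begin{align*}
y^s_t-\by_t={}&\int_0^tDf(u,\by_u,\bg_u)(y^s_u-\by_u)\,du+s\int_0^t\Sigma(u,\by_u)\dot h_u\,du\\
&+\sum_i\int_0^t\mathbf 1_{E_i}\big(f(u,\by_u,\ga^i_u)-f(u,\by_u,\bg_u)\big)du+o(s).
\end{align*}
Replace $\mathbf 1_{E_i}$ by $sc_i$ using \eqref{eq:lyap}, solve the linear equation with $Q$, and apply $\phi_t$. This is the first expansion. The second follows by the same decomposition of $F$, using the last component of \eqref{eq:lyap}.
\end{proof}

The link with the maximum condition is the usual duality relation.

\begin{lemma}\label{lem:dual}
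If $\lambda j(\ga,0)\le\int Y^{\ga,0}d\mu$ for all $\ga\in\cA$, then \eqref{eq:max} holds for almost every $t$.
\end{lemma}

\begin{proof}
By \eqref{eq:p} and Fubini's theorem,
\[
\lambda j(\ga,0)-\int Y^{\ga,0}d\mu=\int_0^T\big(p_t\cdot\Delta^\ga B_t+\lambda\Delta^\ga F_t\big)dt .
\]
Suppose that \eqref{eq:max} fails on a set of positive measure. For an integer $l$, consider the Borel set of $(t,\pi)$ such that $|F(t,0,\pi)|\le l$ and $\pi$ does strictly better than $\bg_t$ in \eqref{eq:max}. For some $l$ its projection on $[0,T]$ has positive measure. The Jankov--von Neumann theorem gives a Lebesgue measurable selection, which is Borel outside a null set. Extending it by $\bg$, we obtain a control for which the last integral is positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $Z=Z(\bx)$, and consider the convex hull of the points $(j(\ga,0),Y^{\ga,0}|_Z)$ in $\R\times C(Z)$. It does not meet the open convex cone $\{(j,Y):j>0,\ Y<0\text{ on }Z\}$. Otherwise Lemma~\ref{lem:var} would give a better feasible control for small $s$: near $Z$ the first order term makes $g$ negative, and away from $Z$ the function $g(\bx)$ is bounded above by a negative constant.

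By the Hahn--Banach and Riesz theorems, there is $(\lambda,\mu)\ne(0,0)$, with $\lambda\ge0$ and $\mu$ a positive measure on $Z$, such that $\lambda j\le\int Yd\mu$ on the convex hull. (If $Z$ is empty, $\lambda=1$ and $\mu=0$.) Lemma~\ref{lem:dual} concludes the proof.
\end{proof}

\subsection{Exact penalization}

Hypothesis~\ref{hyp:fbm} is in force from now on. The next proposition replaces a constraint qualification.

\begin{proposition}\label{prop:exact}
For almost every $\om$ there is an integer $L$ such that every optimal control maximizes $\Phi_L(\om,\cdot)$ over $\cA$.
\end{proposition}

\begin{proof}
Let $V^\circ(\om)=\sup\{J(\om,\ga):\ga\in\cD,\ \Gamma(\om,\ga)\le0\}\in[-\infty,\infty)$. For each integer $\Lambda\ge1$ and each nonzero $\R^d$-valued polynomial $P$ with rational coefficients, fix $h\in\cS$ with
\begin{equation}\label{eq:h}
\dot h_u=-\Lambda e^{\Lambda u}P_u,\qquad u\in[0,T].
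\end{equation}

\smallskip\noindent
\textit{Step 1: Exceptional sets.} Fix such an $h$. Say that $\ga$ is inward at $\om$ on an interval $I$ if
\begin{equation}\label{eq:inward}
\Gamma(\om+s'h,\ga)^+\le\big(\Gamma(\om+sh,\ga)-(s'-s)\big)^+\qquad\text{for all }s\le s'\text{ in }I .
\end{equation}
Let $E_h$ be the Borel set of $\om\in\Omega_0$ for which there are a rational $c>0$ and controls $\ga^k\in\cD$, $k\ge1$, all inward at $\om$ on $[-c,c]$, with
\begin{equation}\label{eq:bad}
0<\Gamma(\om,\ga^k)<1/k,\qquad J(\om,\ga^k)>V^\circ(\om)+k\,\Gamma(\om,\ga^k).
\end{equation}
We claim that $\bP(E_h)=0$. By Lemma~\ref{lem:slice}, it suffices to show that $E_h$ meets each line $\om+\R h$, $\om\in\Omega_0$, in a Lebesgue null set. For an open interval $I$ with rational endpoints and $s\in I$, put
\[
v_I(s)=\sup\{J(\om+sh,\ga):\ga\in\cD\text{ is inward at }\om\text{ on }I,\ \Gamma(\om+sh,\ga)\le0\}.
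\]
Then $v_I(s)\le V^\circ(\om+sh)$. The maps $s\mapsto J(\om+sh,\ga)$ have a common Lipschitz constant $C$ on $I$. By \eqref{eq:inward}, the function $v_I(s)+Cs$ is therefore nondecreasing.

Suppose that $\om+s_*h\in E_h$, with witnesses $c$ and $\ga^k$, and set $r_k=\Gamma(\om+s_*h,\ga^k)$. Choose $I$ with $s_*\in I\subset[s_*-c,s_*+c]$. For large $k$, the control $\ga^k$ is feasible at $\om+(s_*+r_k)h$ by \eqref{eq:inward}. Thus
\[
v_I(s_*+r_k)\ge J(\om+s_*h,\ga^k)-Cr_k>v_I(s_*)+(k-C)r_k .
\]
So either $s_*$ is the left endpoint of the interval on which $v_I$ is finite, or $v_I$ is finite at $s_*$ and has no finite derivative there. Monotone functions are differentiable almost everywhere, and there are countably many $I$. The claim follows.

\smallskip\noindent
\textit{Step 2: Reduction of the problem.} Let $\om\in\Omega_0$ lie in no $E_h$, and suppose that a feasible control exists. It suffices to find $L$ such that $J\le V^\circ+L\Gamma^+$ on $\cD$. Indeed this gives $V_L\le V^\circ$, while an optimal $\bg$ satisfies $\Phi_L(\om,\bg)=J(\om,\bg)\ge V^\circ(\om)$.

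Suppose that there is no such $L$. If $V^\circ(\om)$ is finite, choose $\ga^k\in\cD$ with $J>V^\circ+k\Gamma^+$. Then $\Gamma(\om,\ga^k)>0$ by the definition of $V^\circ$, and $\Gamma(\om,\ga^k)\to0$ because $J$ is bounded above. If $V^\circ(\om)=-\infty$, no element of $\cD$ is feasible, and we let $\ga^k\in\cD$ approximate a feasible control. In both cases a subsequence satisfies \eqref{eq:bad}. By Lemma~\ref{lem:est}(i) we may also assume that $x^{\om,\ga^k}$ converges uniformly to a path $z$, with $\max_tg(z_t)=0$. We shall find $h$ such that $\om\in E_h$, which is a contradiction.

\smallskip\noindent
\textit{Step 3: An inward shift.} By \eqref{eq:transv} and polynomial approximation, there are $P$ as above and an open neighborhood $O$ of $\{t:g(z_t)=0\}$ in $[0,T]$ such that $\inf O>0$ and $n(z_t)\cdot P_t>3$ on $O$.

Take $h$ as in \eqref{eq:h}, and let $x^s=\phi(y^s)$ be the trajectory of any control driven by $\om+sh$, where $|s|\sup_{[0,T]}|\dot h|\le1$. The right hand side of \eqref{eq:ode} and its derivative in $y$ are then bounded independently of $\Lambda$. So $y^s$ is Lipschitz, and the resolvent $Q_{t,u}$ of the linearized equation is $I+O(t-u)$, with constants independent of $\Lambda$. Differentiating \eqref{eq:ode} in $s$, we get
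\begin{align*}
\partial_sg(x^s_t)&=\int_0^t\nabla g(x^s_t)^\top D\phi_t(y^s_t)\,Q_{t,u}\,\Sigma(u,y^s_u)\dot h_u\,du\\
&=-\int_0^t\Lambda e^{\Lambda u}\big[n(x_t^s)\cdot P_t+O((t-u)^\al)\big]du\\
&=-e^{\Lambda t}\big[(1-e^{-\Lambda t})\,n(x^s_t)\cdot P_t+O(\Lambda^{-\al})\big],
\end{align*}
uniformly in the control. Fix $\Lambda$ so large that this is at most $-1$ whenever $t\in O$ and $n(x^s_t)\cdot P_t\ge2$.

Now take the control $\ga^k$ with $k$ large, and $|s|\le c$ with $c$ small and independent of $k$. By Lemma~\ref{lem:est}(ii), $x^s$ is close to $z$. Hence $g(x^s_t)<0$ outside $O$, and $\partial_sg(x_t^s)\le-1$ on $O$. This gives \eqref{eq:inward} on $[-c,c]$, so $\om\in E_h$.
\end{proof}

\subsection{Identification of the multiplier}

Call $(a,\rho)$ a window if $\rho=2^{-k}$ for some $k\ge1$, $a\in\rho\Z$ and $[a,a+10\rho]\subset[0,T]$. Write $\partial_hV_L(\om)$ for the derivative of $s\mapsto V_L(\om+sh)$ at $0$, and set it to zero where it does not exist.

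\begin{proposition}\label{prop:env}
For almost every $\om$ and every $L$, each feasible maximizer $\bg$ of $\Phi_L(\om,\cdot)$ admits a multiplier $(1,\mu)$ with the following property. For every window $(a,\rho)$ and every unit vector $e\in\R^d$,
\begin{equation}\label{eq:env}
\Big|\partial_{\psi_{a,\rho}e}V_L(\om)+(n(\bx_a)\cdot e)\int\psi_{a,\rho}\,d\mu\Big|\le C\rho^\al .
\end{equation}
Here $\al<H$ is close to $H$, and $C$ depends only on $L$, $\al$, the data and a bound on $\|\om\|_\al$.
\end{proposition}

\begin{proof}
Let $\cS_0$ be the linear span of the countably many functions $\psi_{a,\rho}e_j$. Consider the span of finitely many of them. As in Lemma~\ref{lem:slice}, the conditional laws of $\bP$ on its translates have densities. By Rademacher's theorem, $V_L$ is almost surely differentiable along this subspace. So for almost every $\om$ and all $L$, the derivative $\partial_hV_L(\om)$ exists for all $h\in\cS_0$ and is linear in $h$.

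Let $Z=Z(\bx)$, and consider the convex hull of the points
\[
\big(j(\ga,h)-\partial_hV_L(\om),\ Y^{\ga,h}|_Z\big),\qquad\ga\in\cA,\ h\in\cS_0 .
\]
These points are the sum of a function of $\ga$ and a linear function of $h$, so a convex combination can be written with a single $h$. Insert Lemma~\ref{lem:var} into the inequality $\Phi_L(\om+sh,\ga^{(s)})\le V_L(\om+sh)$, which is an equality at $s=0$. Dividing by $s\downarrow0$, we find that every point $(j,Y)$ of the convex hull satisfies $j\le L\max_ZY^+$. The maximum is read as $0$ if $Z$ is empty.

Separate the convex hull from the open convex cone $\{j>L\max_ZY^+\}$. This cone contains $(1,0)$, so the coefficient of $j$ in the separating functional is positive, and we normalize it to $1$. We obtain a measure $\mu$ on $Z$ with $\int Yd\mu\le L\max_ZY^+$ for all $Y\in C(Z)$. Thus $\mu$ is positive with mass at most $L$, and
\[
j(\ga,h)-\partial_hV_L(\om)\le\int Y^{\ga,h}d\mu\qquad\text{for all }\ga\in\cA,\ h\in\cS_0 .
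\]
Taking $h=0$, Lemma~\ref{lem:dual} shows that $(1,\mu)$ is a multiplier. Taking $\ga=\bg$ and $\pm h$ gives
\[
\partial_hV_L(\om)=j(\bg,h)-\int Y^{\bg,h}d\mu .
\]
Finally let $h=\psi_{a,\rho}e$, apply Lemma~\ref{lem:est}(iii) to $sh$, and let $s\downarrow0$. We get $|j(\bg,h)|\le C\rho^\al$ and $|Y_t^{\bg,h}-n(\bx_a)\cdot h_t|\le C\rho^\al$, which proves \eqref{eq:env}.
\end{proof}

\section{The contact set and the atoms of the multiplier}\label{sec:contact}

This section proves Theorem~\ref{thm:main}. We first locate the possible contact times, and then study pairs of nearby contacts. Fix parameters
\begin{equation}\label{eq:param}
\theta=\frac{H^2(1-H)}{8d},\qquad0<\ep\le\frac{\theta}{4(d+4)},\qquad H-\frac{\ep H}2\le\al<H,
\end{equation}
with $\al$ so close to $H$ that $\lfloor1/\al\rfloor=\lfloor1/H\rfloor$. Note that $\al\ge3H/4$, $\beta>H$, $\beta-\al>\theta$ and $\al^2/4>\theta$. For $R\in\mathbb N$, $R\geq 1$, let $\Omega_R=\{\om\in\Omega_0:\|\om\|_\al\le R\}$. Constants may depend on $R$, on $L$ and on these parameters.

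\subsection{Contact times as cone points}

Let $\om\in\Omega_R$, let $x$ be feasible and let $\tau\in Z(x)$. By \eqref{eq:transv} and compactness, $|n(x_\tau)|\ge c$. Since $g(x_s)\le g(x_\tau)$, Lemma~\ref{lem:est}(i) gives
\begin{equation}\label{eq:cone}
\nu(x_\tau)\cdot(\om_s-\om_\tau)\le C|s-\tau|^\beta\qquad\text{for all }s\in[0,T].
\end{equation}
Thus near $\tau$ the noise almost stays in a half-space. We encode this in an event which does not involve the control. For small $r$, fix an $r^\ep$-net of the unit sphere of $\R^d$ with at most $Cr^{-\ep(d-1)}$ points, and put $\iota_r=(\log(1/r))^{-2}$. Let $\cC(t,r)$ be the event that some $v$ in this net satisfies
\[
v\cdot(\om_{t+s}-\om_t)\le\iota_r|s|^H\qquad\text{whenever }r^{1-\ep}\le|s|\le r^\ep .
\]
For small $r$, this event is invariant under all shifts supported in $(t,t+10r)$.

\begin{lemma}\label{lem:cone}
For small $r$ the following hold.
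\begin{enumerate}
\item[(i)] $\bP(\cC(t,r))\le Cr^{1-(d+2)\ep}$.
\item[(ii)] Let $\om\in\Omega_R$ and $[t-r^\ep,t+r^\ep]\subset[0,T]$. If some feasible trajectory has a contact time in $[t,t+10r]$, then $\om\in\cC(t,r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix a unit vector $v$. Then $X_s=v\cdot(\om_{t+s}-\om_t)$ is a scalar fractional Brownian motion. Put $u=r^{1-\ep}$ and $K=\lfloor r^\ep/u\rfloor$, and let $A$ be the set of paths which are negative at the points $ju$, $1\le|j|\le K$. For $0\le i\le K$, consider the event that $X_{iu}$ is the strict maximum of $X_0,X_u,\dots,X_{Ku}$. These events are disjoint. By stationarity of increments, each has probability at least $\bP(X\in A)$. Hence
\[
\bP(X\in A)\le1/(K+1)\le r^{1-2\ep}.
\]

Choose a nonnegative $\chi\in C_c^\infty(\R\setminus\{0\})$ with $\chi\ge4$ on $\{1\le|s|\le2\}$. Let $h(s)=\iota_r\sum_j2^{-jH}\chi(2^js)$, the sum running over the $O(\log(1/r))$ integers $j$ for which $[2^{-j},2^{1-j}]$ meets $[r^{1-\ep},r^\ep]$. Then $h(s)>\iota_r|s|^H$ for $r^{1-\ep}\le|s|\le r^\ep$. All terms have the same Cameron--Martin norm, so $\|h\|\le C$. The Cameron--Martin formula and H\"older's inequality give
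\[
\bP(X-h\in A)\le C\,\bP(X\in A)^{1-\ep}\le Cr^{1-3\ep}.
\]
The condition on $v$ in the definition of $\cC(t,r)$ implies $X-h\in A$. Summing over the net proves (i).

(ii) Let $\tau$ be the contact time, and take $v$ in the net within $r^\ep$ of $\nu(x_\tau)$. By \eqref{eq:cone}, for $r^{1-\ep}\le|s|\le r^\ep$,
\begin{align*}
v\cdot(\om_{t+s}-\om_t)&\le C\big(|s|^\beta+r^\al+r^\ep|s|^\al\big)\\
&\le C|s|^H\big(r^{\ep(\beta-H)}+r^{\al-H+\ep H}+r^{\ep+\al-H}\big).
\end{align*}
The three exponents are positive by \eqref{eq:param}, so this is at most $\iota_r|s|^H$ for small $r$.
\end{proof}

We can now prove the first assertion of the main theorem.

\begin{proposition}\label{prop:dim}
Assertion (1) of Theorem~\ref{thm:main} holds almost surely.
\end{proposition}

\begin{proof}
Time $0$ is not a contact time, by \eqref{eq:transv}. The sequence $\xi_k=2^{kH}(\om_{T-2^{-k}}-\om_T)$ is stationary and Gaussian. Its covariance at lag $l$ is $(1+r^{2H}-(1-r)^{2H})/(2r^H)$ times the identity, with $r=2^{-l}$, and this tends to zero. So the sequence is ergodic, and almost surely it visits every open ball infinitely often. If $T$ were a contact time, \eqref{eq:cone} would give $\limsup_kv\cdot\xi_k\le0$ for some unit vector $v$, which is impossible. Hence all contact sets are compact subsets of $(0,T)$.

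By Lemma~\ref{lem:cone}(i), Markov's inequality and the Borel--Cantelli lemma, the following holds almost surely. For all small dyadic $r$, at most $r^{-(d+3)\ep}$ points $t\in r\Z\cap[0,T]$ satisfy $\om\in\cC(t,r)$. By Lemma~\ref{lem:cone}(ii), the corresponding intervals $[t,t+r]$ cover any given contact set when $r$ is small. Its upper box dimension is thus at most $(d+3)\ep$. Let $\ep\to0$ along a sequence, adjusting $\al$ accordingly.
\end{proof}

\subsection{Pairs of nearby contacts}

We now work at two scales. For $k\ge1$ set
\[
\rho=2^{-k},\qquad\delta=\rho^2,\qquad\kappa=\rho^\theta,\qquad\eta=\rho^{3\al/2}.
\]
For a feasible trajectory $x$, let
\[
Z_k(x)=\{\tau\in Z(x):\ 2\delta\le|\tau-\tau'|<8\delta\text{ for some }\tau'\in Z(x)\}.
\]
Every non-isolated point of $Z(x)$ belongs to infinitely many $Z_k(x)$. Two nearby contacts force two maxima of the noise to be almost equal. To express this, put
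\[
A_t(\om,v)=\max_{u\in[t+2\delta,t+9\delta]}v\cdot(\om_u-\om_t)-\max_{u\in[t,t+\delta]}v\cdot(\om_u-\om_t).
\]
For any vector $e$, and for $\om\in\Omega_R$ in the second relation, we have
\begin{equation}\label{eq:A}
A_t(\om+s\psi_{t,\delta}e,v)=A_t(\om,v)+s\,v\cdot e,\qquad|A_t(\om,v)-A_t(\om,v')|\le C\delta^\al|v-v'| .
\end{equation}

\begin{lemma}\label{lem:pair}
Let $\om\in\Omega_R$, and let $x$ be feasible with $Z(x)\subset(0,T)$. The following holds for all large $k$. Let $\tau\in Z_k(x)$, and choose $a\in\rho\Z$ with $\tau\in[a+2\rho,a+3\rho]$. Then $(a,\rho)$ is a window, and there is $t\in\delta\Z\cap[a,a+3\rho]$ such that $\om\in\cC(a,\rho)\cap\cC(t,\delta)$ and
\[
|n(x_u)|\ge c,\qquad|A_t(\om,\nu(x_u))|<\kappa\delta^\al\qquad\text{for all }u\in[a,a+10\rho].
\]
\end{lemma}

\begin{proof}
Write $\{\tau,\tau'\}=\{\tau_1<\tau_2\}$ and choose $t\in\delta\Z$ with $\tau_1\in[t,t+\delta]$. Then $\tau_2\in[t+2\delta,t+9\delta]$ and $a\le t\le a+3\rho$. The two events occur by Lemma~\ref{lem:cone}(ii).

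By H\"older continuity, $|n(x_u)|\ge c$, and $v=\nu(x_u)$ is within $C\rho^\al$ of $\nu(x_{\tau_1})$ and of $\nu(x_{\tau_2})$. By \eqref{eq:cone}, the maximum of $v\cdot\om$ over $[t,t+9\delta]$ exceeds each of $v\cdot\om_{\tau_1}$ and $v\cdot\om_{\tau_2}$ by at most $C(\delta^\beta+\rho^\al\delta^\al)$. The same quantity bounds $|A_t(\om,v)|$. It is $o(\kappa\delta^\al)$ by \eqref{eq:param}.
\end{proof}

The direction $\nu(x_u)$ depends on $\om$ through the control. We measure this dependence as follows. Fix $L$, and define
\begin{gather*}
\cD_k(\om)=\{\ga\in\cD:\Phi_L(\om,\ga)>V_L(\om)-\eta\},\\
\cN_a(\om)=\{\nu(x_a^{\om,\ga}):\ga\in\cD_k(\om),\ n(x_a^{\om,\ga})\ne0\}.
\end{gather*}

\begin{definition}
The window $(a,\rho)$ is stable at $\om$ if $\operatorname{diam}\cN_a(\om)\le2\kappa$, and unstable otherwise.
\end{definition}

We show that nearby contacts of a maximizer eventually occur only in unstable windows.

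\begin{proposition}\label{prop:stable}
For almost every $\om\in\Omega_R$ the following holds. Let $\bg$ be a feasible maximizer of $\Phi_L(\om,\cdot)$, with trajectory $\bx$. For all large $k$, every window $(a,\rho)$ such that $[a+2\rho,a+3\rho]$ meets $Z_k(\bx)$ is unstable.
\end{proposition}

\begin{proof}
Fix a window $(a,\rho)$, a time $t\in\delta\Z\cap[a,a+3\rho]$ and an index $j\le d$. Let $W=W(a,t,j)$ be the Borel set of $\om\in\Omega_R$ at which the window is stable, and for which some $\ga\in\cD$ satisfies
\[
\Phi_L(\om,\ga)>V_L(\om)-\eta/2,\qquad n(x^{\om,\ga}_a)\ne0,\qquad|v\cdot e_j|\ge1/d,\qquad|A_t(\om,v)|<\kappa\delta^\al,
\]
where $v=\nu(x_a^{\om,\ga})$.

Let $\om_1$ and $\om_2=\om_1+s\psi_{t,\delta}e_j$ both belong to $W$, with witnesses $(\ga^1,v_1)$ and $(\ga^2,v_2)$. Comparing their increments over $[t,t+2\delta]$ gives $|s|\le4R\delta^\al$. By Lemma~\ref{lem:est}(ii), $\Phi_L(\om_1,\cdot)$ and $\Phi_L(\om_2,\cdot)$ differ by at most $C\delta^\al=o(\eta)$. Hence $\ga^1\in\cD_k(\om_2)$ for large $k$.

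The two signals agree on $[0,a]$, so $x_a^{\om_2,\ga^1}=x_a^{\om_1,\ga^1}$. Therefore both $v_1$ and $v_2$ lie in $\cN_a(\om_2)$, and $|v_1-v_2|\le2\kappa$ by stability. Now \eqref{eq:A} gives
\[
|s|/d\le|A_t(\om_2,v_1)-A_t(\om_1,v_1)|\le C\kappa\delta^\al .
\]
So $W$ meets each line of direction $\psi_{t,\delta}e_j$ in a set of diameter at most $C\kappa\delta^\al$. By Lemma~\ref{lem:slice}, \eqref{eq:bump} and Lemma~\ref{lem:cone}(i),
\[
\bP\big(W\cap\cC(t,\delta)\big)\le C\delta^{-H}\,\delta^{1-(d+2)\ep}\,\kappa\delta^\al .
\]
There are $O(1/\delta)$ triples $(a,t,j)$. The sum of these probabilities is thus at most $C\delta^{\theta/2-(d+3)\ep}\le C\delta^{\theta/4}$. By the Borel--Cantelli lemma, almost surely none of these events occurs for large $k$.

Suppose now that $k$ is large and that $[a+2\rho,a+3\rho]$ meets $Z_k(\bx)$ for a stable window. Take $t$ from Lemma~\ref{lem:pair}, which applies by Proposition~\ref{prop:dim}, and use that lemma with $u=a$. Approximating $\bg$ by elements of $\cD$, we find $\om\in W(a,t,j)\cap\cC(t,\delta)$ for some $j$. This has just been excluded.
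\end{proof}

\subsection{The mass of unstable windows}

In an unstable window, two almost optimal controls have different normal directions. There is then a bump whose positive multiples are harmless for one control, and whose negative multiples are harmless for the other. Along this bump, $V_L$ is almost at its minimum. The next lemma shows that such points carry little variation of $V_L$. It is in the spirit of Crouzeix's differentiability theorem for quasiconvex functions \cite{Cr}.

\begin{lemma}\label{lem:line}
Let $v:\R\to\R$ be locally Lipschitz, let $s_0,\epsilon_1,\epsilon_2>0$, and let $S$ be a Borel set of diameter at most $s_0$. Suppose that every $s\in S$ satisfies
\begin{equation}\label{eq:line}
v(s+u)\ge v(s)-\epsilon_1u\quad(0\le u\le s_0),\qquad v(s+u)\ge v(s)-\epsilon_2\quad(|u|\le s_0).
\end{equation}
Then $\int_S(v')^+ds\le\epsilon_2+\epsilon_1s_0$.
\end{lemma}

\begin{proof}
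Let $S_+$ be the set of points of $S$ where $v'$ exists and is positive, and put $\tilde v(s)=v(s)+\epsilon_1s$. Take $s<s'$ in $S_+$, and $s''$ slightly smaller than $s'$. The first condition gives $\tilde v(s)\le\tilde v(s'')$, and $\tilde v(s'')<\tilde v(s')$ because $\tilde v'(s')>0$. So $\tilde v$ is injective on $S_+$. By the area formula, $\int_{S_+}\tilde v'$ is the Lebesgue measure of $\tilde v(S_+)$. By the second condition, this set has diameter at most $\epsilon_2+\epsilon_1s_0$.
\end{proof}

We arrive at the central estimate.

\begin{proposition}\label{prop:mass}
For almost every $\om\in\Omega_R$ the following holds. Let $\bg$ be a feasible maximizer of $\Phi_L(\om,\cdot)$, with trajectory $\bx$, and let $\mu$ be given by Proposition~\ref{prop:env}. Then $\mu(Z_k(\bx))\le\rho^{H/8}$ for all large $k$.
\end{proposition}

\begin{proof}
Throughout the proof, $k$ is large and $s_0=4R\rho^\al$.

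\smallskip\noindent
\textit{Step 1: A one-sided bound.} Let $(a,\rho)$ be a window, $e$ a unit vector and $h=\psi_{a,\rho}e$. Since $0\le\psi\le1$, Lemma~\ref{lem:est}(iii) gives a constant $C_1$ such that
\begin{equation}\label{eq:oneside}
V_L(\om+sh)\ge\Phi_L(\om,\ga)-L\big(s\,n(x_a^{\om,\ga})\cdot e\big)^+-C_1\rho^\al|s|
\end{equation}
for all $\om\in\Omega_R$, $\ga\in\cA$ and $|s|\le s_0$. Note that $C_1\rho^\al s_0\le\eta$.

\smallskip\noindent
\textit{Step 2: An estimate in expectation.} Let $E(a,e)$ be the Borel set of $\om\in\Omega_R$ such that
\begin{equation}\label{eq:E}
\begin{aligned}
V_L(\om+sh)&\ge V_L(\om)-C_1\rho^\al s&&\text{for }0\le s\le s_0,\\
V_L(\om+sh)&\ge V_L(\om)-2\eta&&\text{for }|s|\le s_0 .
\end{aligned}
\end{equation}
Comparing increments over $[a,a+2\rho]$, we see that $\Omega_R$ meets each line of direction $h$ in a set of diameter at most $s_0$. By Lemma~\ref{lem:line}, the integral of $\mathbf 1_{E(a,e)}(\partial_hV_L)^+$ over any such line is at most $3\eta$.

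Fix a $\kappa/4$-net of the unit sphere with at most $C\kappa^{1-d}$ points. With $a$ running over the windows of scale $\rho$, and $e$ over this net, define
\[
S_k=\frac1\kappa\sum_a\mathbf 1_{\cC(a,\rho)}\Big(\rho^\al+\sum_e\mathbf 1_{E(a,e)}\,(\partial_{\psi_{a,\rho}e}V_L)^+\Big).
\]
Lemma~\ref{lem:slice}, \eqref{eq:bump}, Lemma~\ref{lem:cone}(i) and \eqref{eq:param} yield
\[
\bE S_k\le C\rho^{-(d+2)\ep}\big(\rho^{\al-\theta}+\rho^{3\al/2-H-d\theta}\big)\le C\rho^{H/4}.
\]
Hence $\sum_k\rho^{-H/8}S_k<\infty$ almost surely, and $S_k=o(\rho^{H/8})$.

\smallskip\noindent
\textit{Step 3: Comparison with the multiplier.} Suppose that $[a+2\rho,a+3\rho]$ meets $Z_k(\bx)$. By Lemma~\ref{lem:pair}, $\om\in\cC(a,\rho)$ and $|n(\bx_a)|\ge c$. Put $\bar v=\nu(\bx_a)$. The window is unstable by Proposition~\ref{prop:stable}. So there is $\ga'\in\cD_k(\om)$ such that $v'=\nu(x_a^{\om,\ga'})$ satisfies $|v'-\bar v|>\kappa$.

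The unit vector $e_*=(v'-\bar v)/|v'-\bar v|$ satisfies $v'\cdot e_*=-\bar v\cdot e_*=|v'-\bar v|/2$. A nearest point $e$ of the net therefore satisfies
\[
\bar v\cdot e\le-\kappa/4,\qquad v'\cdot e\ge\kappa/4 .
\]
Apply \eqref{eq:oneside} with $\bg$ for $s\ge0$, and with $\ga'$ for $s\le0$. In both cases the term containing $L$ vanishes. This proves \eqref{eq:E}, so $\om\in E(a,e)$. Moreover, \eqref{eq:env} gives
\[
\partial_{\psi_{a,\rho}e}V_L(\om)\ge c\,\kappa\,\mu([a+2\rho,a+3\rho])-C\rho^\al .
\]
Summing over these windows, we obtain $\mu(Z_k(\bx))\le CS_k$. Step 2 concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to assemble the preceding results and to treat the two cases of finite contact.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assertion (1) is Proposition~\ref{prop:dim}. We discard the null sets found above, for all integers $R$ and $L$.

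\smallskip\noindent
\textit{Step 1: Proof of (2).} By Proposition~\ref{prop:exact}, an optimal control maximizes some $\Phi_L(\om,\cdot)$. Proposition~\ref{prop:env} provides a multiplier $(1,\mu)$, and Proposition~\ref{prop:mass} gives $\sum_k\mu(Z_k(\bx))<\infty$. So $\mu$-almost every time belongs to finitely many $Z_k(\bx)$, and is isolated in $Z(\bx)$. There are at most countably many isolated points, so $\mu$ is purely atomic.

Group the atoms according to the $k$ for which their distance to the rest of $Z(\bx)$ lies in $[2\delta,8\delta)$. All but finitely many atoms belong to a group with $k$ large. Such a group is contained in $Z_k(\bx)$, so its atoms have mass at most $\rho^{H/8}$. It is $2\delta$-separated, so by (1) it has at most $\rho^{-qH/16}$ elements for large $k$. Its contribution to $\sum_im_i^q$ is at most $\rho^{qH/16}$, which is summable in $k$.

\smallskip\noindent
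\textit{Step 2: Proof of (3).} Let $v$ be one of the values of $\nu$ on $\{g=0\}$. By \eqref{eq:A}, the event $\{|A_t(\cdot,v)|<\kappa\delta^\al\}$ meets each line of direction $\psi_{t,\delta}v$ in an interval of length $2\kappa\delta^\al$. As in Proposition~\ref{prop:stable},
\[
\sum_v\ \sum_{t\in\delta\Z\cap[0,T]}\bP\big(\cC(t,\delta)\cap\{|A_t(\cdot,v)|<\kappa\delta^\al\}\big)\le C\delta^{\theta/4}.
\]
Almost surely none of these events occurs for large $k$. By Lemma~\ref{lem:pair} with $u=\tau$, for any feasible $x$ the set $Z_k(x)$ is then empty for large $k$. Hence $Z(x)$ is compact and discrete, that is, finite.

\smallskip\noindent
\textit{Step 3: Proof of (4).} For each continuous $w$, the perturbed problem satisfies Hypothesis~\ref{hyp:fbm}, with the same sets $\cA$ and $\cD$. Fix $R$, $L$ and $\om\in\Omega_R$. We now regard $V_L$ and $\cD_k$ as functions of $w$, and write $\bE_w$ for the Wiener expectation. Let $\Delta_k$ be the diameter, in the uniform norm, of $\{x^{\om,\ga}:\ga\in\cD_k\}$.

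Set $r=\eta^{1/6}$. For $u\in r\Z\cap[0,T-10r]$ and $j\le m$, let $h=\psi_{u,r}e_j$, which now takes values in $\R^m$. Let $O_{u,j}$ be the oscillation of $\int_0^Th_t\cdot x_t^{\om,\ga}dt$ over $\ga\in\cD_k$. Testing $V_L(w+sh)$ and $V_L(w-sh)$ with two elements of $\cD_k$ gives, for $s>0$,
\[
s\,O_{u,j}\le V_L(w+sh)+V_L(w-sh)-2V_L(w)+2\eta .
\]
On each line of direction $h$, the function $V_L$ is convex, being a supremum of affine functions, and its slopes are bounded by $Cr$. Its second difference with step $s$ is thus nonnegative, with integral at most $Crs^2$ over the line. Lemma~\ref{lem:slice} applies to Wiener measure, for which $\|h\|=Cr^{-1/2}$. Taking $s=\eta^{1/2}$, we get $\bE_wO_{u,j}\le C\eta^{1/2}$.

Trajectories are uniformly $\al$-H\"older and $\int\psi_{u,r}\ge r$. Therefore $\Delta_k\le Cr^\al+Cr^{-1}\sum_{u,j}O_{u,j}$, and
\[
\bE_w\Delta_k\le C\big(r^\al+r^{-2}\eta^{1/2}\big)\le C\eta^{\al/6}=C\rho^{\al^2/4}.
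\]
Since $\al^2/4>\theta$, we have $\Delta_k=o(\kappa)$ for almost every $w$. The variables $\Delta_k$ are jointly Borel in $(\om,w)$. By Fubini's theorem, for almost every $w$ this estimate holds for almost every $\om$ and all $L$.

Fix such a $w$. For almost every $\om$, an optimal control maximizes some $\Phi_L$, so its trajectory $\bx$ is a uniform limit of trajectories of elements of $\cD_k$. If $[a+2\rho,a+3\rho]$ meets $Z_k(\bx)$, then $|n(\bx_a)|\ge c$, whence $\operatorname{diam}\cN_a\le C\Delta_k\le2\kappa$ for large $k$. The window is then stable, which Proposition~\ref{prop:stable} forbids. So $Z_k(\bx)$ is empty for large $k$, and $Z(\bx)$ is finite.
\end{proof}

\section{Gibbs form of the constrained optimal policy}\label{sec:gibbs}

We close with the entropic rewards of \cite[Section 5]{ACHT}. Let $\pi_0\in\cP(U)$ and $\lambda_0>0$. Let $\cK$ be the set of measures with finite relative entropy $\mathrm{KL}(\pi\|\pi_0)$, and take
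\begin{equation}\label{eq:entropy}
F(t,x,\pi)=\int_U\mathcal R(t,x,a)\,\pi(da)-\lambda_0\,\mathrm{KL}(\pi\|\pi_0),
\end{equation}
where the real function $\mathcal R$ satisfies the same conditions as $b$. This reward meets Hypothesis~\ref{hyp:coeff} without any lower bound on densities. Normality matters here, since for $\lambda=0$ the entropy would disappear from \eqref{eq:max}.

\begin{corollary}
Assume Hypothesis~\ref{hyp:fbm}, with $F$ as in \eqref{eq:entropy}. Almost surely, every optimal pair satisfies, for almost every $t$,
\[
\frac{d\bg_t}{d\pi_0}(a)\ \propto\ \exp\Big(\frac{p_t\cdot b(t,\bx_t,a)+\mathcal R(t,\bx_t,a)}{\lambda_0}\Big).
\]
Here $p$ solves \eqref{eq:adj} with $\lambda=1$ and the atomic measure of Theorem~\ref{thm:main}(2). Its jumps are $p_{\tau_i}-p_{\tau_i-}=m_i\nabla g(\bx_{\tau_i})$. Under the assumption of Theorem~\ref{thm:main}(3) there are finitely many jumps, and between them $p$ is $\al$-H\"older for every $\al<H$.
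\end{corollary}

\begin{proof}
Fix $t$, let $\pi_*$ be the probability measure with the displayed density, and let $\Xi$ be its normalizing constant. For $\pi\in\cK$,
\[
p_t\cdot B(t,\bx_t,\pi)+F(t,\bx_t,\pi)=\lambda_0\log\Xi-\lambda_0\,\mathrm{KL}(\pi\|\pi_*).
\]
So $\pi_*$ is the only maximizer in \eqref{eq:max} when $\lambda=1$. The assertions on $p$ follow from \eqref{eq:p}, since $M$ and $M^{-1}$ are $\al$-H\"older.
\end{proof}

\end{document}
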